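\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Perfect Price Discrimination with Tame Quasiconcave Utilities is Easy
for Few Goods and Most Budgets -- but Hard in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vazirani stated that, under perfect price discrimination, markets with differentiable quasiconcave utilities have unique equilibrium prices, computable in polynomial time from a generalized Eisenberg--Gale program. His argument is valid for concave utilities. We show that the quasiconcave statement fails already for three buyers and two goods: prices need not be unique, and computing any equilibrium to high accuracy is CLS-hard.

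We then prove both conclusions for most budgets, when the number of goods is fixed. The utilities must be monotone, have Lipschitz gradients, and be $\alpha$-tame: $f^{-\alpha}$ is convex and returns to scale are at most $\alpha$. There may be any number of buyers. For all but a $\delta$ fraction of budget vectors, the global optimum of the program has unique prices, and we compute them in time polynomial in the size of the market, $\alpha$, $1/\delta$ and $\log(1/\eps)$. For tame utilities, any number of goods and all budgets, we also compute an $\eps$-equilibrium in time polynomial in the size, $\alpha$ and $\log(1/\eps)$, provided there are two buyers or at most one utility is not log-concave.
\end{abstract}

\section{Introduction}

Equilibria exist under weak assumptions on preferences, chiefly continuity and quasiconcavity \cite{AD}. Efficient algorithms have needed much more. The Eisenberg--Gale convex program \cite{EG} solves Fisher markets with linear utilities and extends to homogeneous concave ones. However, separable piecewise-linear concave utilities already make the problem PPAD-hard \cite{CT,VY}, although they are tractable when the number of goods or of buyers is fixed \cite{DK}.

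One response is to change the market. Goel and Vazirani \cite{GV} introduced a middleman who charges buyers for the utility they obtain, and solved the separable piecewise-linear case in this model. Vazirani \cite{V} extended the model to non-separable utilities, using the program that maximizes $\sum_i m_i\log f_i(x_i)$, where $m_i$ is the money of buyer $i$ and $f_i$ is her utility function. For concave utilities, the solutions of this program have since been studied as Gale equilibria \cite{NS,GTV}.

The main theorem of \cite{V} goes further. It asserts that for all continuously differentiable, non-satiated, quasiconcave utilities the prices are unique, and that optimal primal and dual solutions can be approximated to any accuracy in polynomial time. Two steps of its proof do not carry over from the concave case. A sum of quasiconcave functions need not have convex upper level sets, so the ellipsoid method does not apply. Also, each primal optimum determines its prices, but different optima may determine different prices. The argument does work if every $\log f_i$ is concave. We know of no published extension of it beyond that class.

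\subsection{Price discrimination beyond concavity: our results}

We work with {\em $\alpha$-tame} utilities (Section~\ref{sec.tame}). Monotone concave utilities are $1$-tame, and every positive, smooth utility with positive marginals and strictly curved indifference surfaces is tame for some $\alpha$. Let there be $n$ buyers and $g$ goods, and let $k$ of the utilities fail to be log-concave. Write $\poly$ for a polynomial in the size of the market, $\alpha$ and $\log(1/\eps)$.

Our main result, Theorem~\ref{thm.main}, is that in a tame market the program has unique optimal prices and can be solved {\em globally} in time
\[ (n\alpha/\delta)^{O(\min\{g,k\})}\cdot\poly \]
for all but a $\delta$ fraction of money vectors. The exceptional set does not depend on $\eps$. Utilities and supplies are not perturbed, and the optimal allocation need not be unique. The principal case is that of a fixed number of goods, where all $n$ terms of the objective may be non-concave.

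Theorem~\ref{thm.all} treats every money vector. In a tame market with $k\le1$ or $n=2$, an $\eps$-equilibrium can be found in time $\poly$. In any tame market, one can be found in time $\poly\cdot\sigma^{-O(1)}$ if the money vector may be changed by a $\sigma$ fraction of the total money.

Theorem~\ref{thm.cls} shows that the boundary ``$k\le1$ or $n=2$'' is sharp and that the exceptional set is needed. With $n=3$, $g=k=2$ and $\alpha=5$, the optimal prices can fill a parallelogram, finding any $\eps$-equilibrium is CLS-hard, and deterministic oracle algorithms need time $\Omega(\eps^{-1/2})$. Hence the quasiconcave case of the theorem of \cite{V} is false as stated. Theorem~\ref{thm.np} shows that solving the program is NP-hard, throughout a box of money vectors, if $\min\{g,k\}$ is unbounded or if $\alpha$ is exponentially large.

Several ideas come from earlier work. The probabilistic model, and the use of isolation to pass from low to high precision, follow Beier and V\"ocking \cite{BV}. Lemma~\ref{lem.iso} is a continuous relative of their lemma and of the isolating lemma \cite{MVV}. Searching a few non-convex directions is a familiar technique \cite{Vav92,MS}, and Kelner and Nikolova \cite{KN} gave a smoothed analysis of low-rank quasiconcave minimization; our case of fixed $k$ belongs to this line. For few coupling constraints, the Shapley--Folkman approach \cite{AE,UB} leaves an error comparable to the non-convexity of a few terms, and knapsack-style dynamic programming takes time polynomial in $1/\eps$. Our main new step, Lemma~\ref{lem.halve}, is a dynamic program that halves the current error with a number of states independent of that error. Our CLS-hardness rests on \cite{FGHS}. CLS-completeness was recently shown for a different market problem, Fisher markets with chores \cite{LMTYZ,KMN}.

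\section{The Market Model}
\label{sec.model}

There are $g$ divisible goods, each in unit supply, and $n\ge2$ buyers. Buyer $i$ has money $m_i>0$ and a nondecreasing, continuously differentiable utility function $f_i:\R_+^g\to\R_+$. We scale so that $m_i\le1$ and $f_i(\one)=1$, where $\one$ is the entire supply. Put $h_i=\log f_i$. The set of allocations is $X=\{x\ge0:\sum_i x_i\le\one\}$, and an allocation is {\em full} if $\sum_i x_i=\one$.

The middleman buys goods at prices $p$ and sells to buyer $i$ at a rate of $r_i>0$ units of utility per dollar. An allocation $x$ and prices $p$ form an {\em equilibrium} if there are rates such that:
\begin{enumerate}
\item $\sum_i x_{ij}=1$ whenever $p_j>0$.
\item Every buyer spends her money: $f_i(x_i)=r_im_i$.
\item The marginal revenue $\partial_jf_i(x_i)/r_i$ is at most $p_j$, with equality if $x_{ij}>0$.
\end{enumerate}
Eliminating the rates, we call $(x,p)$ an {\em $\eps$-equilibrium} if all utilities are positive and
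\begin{equation}\label{eq.eq}
p_j\ge m_i\,\partial_jh_i(x_i)\quad\text{for all }i,j,
\qquad
\sum_jp_j-\sum_im_i\nabla h_i(x_i)\cdot x_i\le\eps .
\end{equation}
The case $\eps=0$ is exactly an equilibrium.

These are the conditions that the proof in \cite{V} verifies. That paper also formulates a no-loss requirement at every bundle dominated by $x_i$, and describes $r_i$ as the buyer's best rate; we make no claim about these further requirements. The comparison with \cite{V} does not depend on them, because our main theorem and our lower bounds apply to the very objects that its theorem computes, namely the optimal primal and dual solutions of program~(\ref{NP}) below.

\subsection{Tame utility functions}
\label{sec.tame}

For an integer $\alpha\ge1$, a utility function $f$ is {\em $\alpha$-tame} if
\begin{itemize}
\item[(T1)] $f(ty)\ge t^\alpha f(y)$ for all $y$ and all $t\in[0,1]$, and
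\item[(T2)] $f^{-\alpha}$ is convex, with the value $+\infty$ where $f=0$.
\end{itemize}
Condition (T2) belongs to a classical scale of generalized concavity \cite{Av}. It follows from log-concavity and implies quasiconcavity. For $h=\log f$, it says that $h''\le\alpha(h')^2$ almost everywhere along each line, while (T1) says that $y\cdot\nabla h(y)\le\alpha$. We will use two consequences of (T1) throughout:
\[ h(\tau\one)\ge\alpha\log\tau\quad(0<\tau\le1),\qquad
h((1-\tau)y)\ge h(y)-2\alpha\tau\quad(0\le\tau\le\tfrac12). \]

It suffices to define $f$ and check these conditions on $[0,2]^g$. Indeed, apply to each coordinate the concave increasing map that equals $t$ for $t\le1$ and $2-1/t$ for $t\ge1$. Composing $f$ with this map gives an $\alpha$-tame function on $\R_+^g$ that agrees with $f$ on $[0,1]^g$. The composition also preserves log-concavity and strict monotonicity.

Here are three families of examples.
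\begin{itemize}
\item Concave utilities are $1$-tame.
\item Let $u$ be a concave utility, and let $q$ be a nonzero polynomial of degree at most $\alpha$ with nonnegative coefficients and $q(0)=0$. Then $q\circ u$ is $\alpha$-tame, because $q\le tq'$ and $tq''\le\alpha q'$. Such utilities, for example $u+u^{10}$, are in general not log-concave.
\item Let $f$ be positive and $C^2$ on $[0,2]^g$, with positive partial derivatives and with Hessian negative definite on the hyperplane orthogonal to $\nabla f$. By compactness, $f$ is $\alpha$-tame for all large $\alpha$.
\end{itemize}

\subsection{Computational conventions}

All utilities below are $\alpha$-tame. The algorithm is given $\alpha$ and a number $\Lambda\ge2$ that bounds the norm and the Lipschitz constant of every $\nabla f_i$ on $[0,2]^g$. It is also given a set $I$ of $k$ buyers outside which all utilities are log-concave; one may always take $I$ to be all buyers. It can obtain $b$ bits of $m_i$, $f_i(y)$ and $\nabla f_i(y)$ in time polynomial in $b$ and the input length.

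We write $\poly$ for a polynomial in the input length, $n$, $g$, $\alpha$, $\log\Lambda$, $\log(1/\min_im_i)$ and $\log(1/\eps)$. Real quantities are computed to within $2^{-\poly}$, and prices are rounded upward. Our estimates leave room for these errors, and we do not track them.

\section{The Nonlinear Program and its Concave Minorants}

The program of \cite{V} is
\begin{equation}\label{NP}
\text{maximize}\quad F(x)=\sum_im_ih_i(x_i)\qquad\text{subject to}\quad x\in X .
\end{equation}
Its KKT conditions are~(\ref{eq.eq}) with $\eps=0$. Since the constraints are linear, every optimal solution has multipliers, which we call {\em optimal prices}. Let $\OPT$ be the optimal value. A point is {\em $\eta$-optimal} for an objective if its value is within $\eta$ of the maximum; the default objective is $F$. Note that $h_i(x_i)\le0$ on $X$, and that making an allocation full never lowers a utility.

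\begin{lemma}\label{lem.range}
Let $m$ be any positive vector and $M=\sum_im_i$. If $x$ is optimal, then $h_i(x_i)\ge-\alpha(1+\log(M/m_i))$ for every $i$.
\end{lemma}

\begin{proof}
Let $\tau=m_i/M$. Give buyer $i$ the bundle $\tau\one$ and scale the other bundles by $1-\tau$. This cannot increase $F$, so
$m_ih_i(x_i)\ge\alpha m_i\log\tau+\alpha M(1-\tau)\log(1-\tau)\ge\alpha m_i(\log\tau-1)$.
\end{proof}

For a real number $c$, define the increasing function $\ell_c(v)=c+(1-e^{-\alpha(v-c)})/\alpha$. By (T2), $\ell_c\circ h_i$ is concave. Moreover,
\begin{equation}\label{eq.ell}
\ell_c(v)\le v\ \text{ for all }v,\qquad
\ell_c(v)\ge v-\alpha(v-c)^2\ \text{ if }|v-c|\le1/\alpha .
\end{equation}
For $c\in\R^I$, let $u_i=m_i\,\ell_{c_i}\circ h_i$ if $i\in I$, and $u_i=m_ih_i$ otherwise. Then
\[ F_c(x)=\sum_iu_i(x_i) \]
is concave and $F_c\le F$. We have $\nabla u_i(x_i)=m_i'\nabla h_i(x_i)$, where
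\begin{equation}\label{eq.money}
m_i'=m_ie^{-\alpha(h_i(x_i)-c_i)}\quad(i\in I),\qquad m_i'=m_i\quad(i\notin I).
\end{equation}

\begin{lemma}\label{lem.convex}
Suppose $\|c\|_\infty\le\poly$.
\begin{itemize}
\item[(a)] For $\eta=2^{-\poly}$, a full allocation that is $\eta$-optimal for $F_c$ can be found in time $\poly$.
\item[(b)] All maximizers of $F_c$ over $X$ have the same multiplier vector $p^c$. For a sufficiently small $\eta=2^{-\poly}$, let $x$ be full and $\eta$-optimal for $F_c$, and put $p_j=\max_i\partial_ju_i(x_i)$. Then $h_i(x_i)\ge-\poly$ for all $i$, $\|p-p^c\|_\infty\le\eps$, and $(x,p)$ is an $\eps$-equilibrium for the money vector $m'$ in~(\ref{eq.money}).
\end{itemize}
\end{lemma}

\begin{proof}
Let $x$ be $(\min_im_i)$-optimal for $F_c$. The equal split has value at least $-2^{\poly}$, and each $u_i$ is nonpositive on $X$. Hence $u_i(x_i)\ge-2^{\poly}$, which gives $h_i(x_i)\ge-\poly$ for $i\in I$. It follows that scaling any of the bundles by $1-\tau$, with $\tau\le1/2$, costs at most $2^{\poly}\tau$. For $i\notin I$, choose $\tau=2^{-\poly}$ so that this cost is at most $m_i$. The exchange used in Lemma~\ref{lem.range} then gives $h_i(x_i)\ge\alpha\log\tau-2\ge-\poly$.

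(a) If $x$ is a full maximizer, then the bundles $(1-n\xi)x_i+\xi\one$ form a $2^{\poly}\xi$-optimal allocation. So we may restrict attention to full allocations with all entries at least $\xi=2^{-\poly}$. On this polytope $f_i\ge\xi^\alpha$, so $F_c$ is concave and $2^{\poly}$-Lipschitz. The ellipsoid method \cite{GLS} now applies.

(b) Let $x^c$ be any maximizer and $p^c$ any multiplier vector for it. By concavity, $x_i^c$ maximizes $u_i(y)-p^c\cdot y$ over $y\ge0$. Since $x$ is full, complementary slackness shows that each $x_i$ is $\eta$-optimal for this function. Since $f_i(x_i)\ge2^{-\poly}$, there is $H=2^{\poly}\ge n$ such that $\nabla u_i$ is bounded by $H$ and $H$-Lipschitz within distance $1/H$ of $x_i$.

Take $\tau\le1/H$ and $\eta\le\tau^2$. Increasing $x_{ij}$ by $\tau$ gives $\tau(\partial_ju_i(x_i)-p_j^c)-H\tau^2/2\le\eta$. We may also decrease $x_{ij}$ by $\tau$ if $x_{ij}\ge\tau$. Therefore
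\[ \partial_ju_i(x_i)\le p_j^c+2H\tau\ \text{ always},\qquad
\partial_ju_i(x_i)\ge p_j^c-2H\tau\ \text{ if }x_{ij}\ge\tau . \]
For every $j$, some $x_{ij}\ge1/n\ge\tau$. Thus $\|p-p^c\|_\infty\le2H\tau$. As $p$ does not depend on the choice of $x^c$ or $p^c$, letting $\tau\to0$ proves uniqueness. Finally, the gap in~(\ref{eq.eq}) is
$\sum_{i,j}x_{ij}(p_j-\partial_ju_i(x_i))\le(4+n)gH\tau$,
which is at most $\eps$ for a suitable $\tau=2^{-\poly}$.
\end{proof}

\section{Solving the Program for Most Money Vectors}

\begin{theorem}\label{thm.main}
Fix $\alpha$-tame utilities and $\delta\in(0,1)$. Let $m_1,\dots,m_n$ be independent, with densities at most $\phi$ on $(0,1]$. With probability at least $1-\delta$, both of the following hold.
\begin{itemize}
\item[(a)] All optimal solutions of~(\ref{NP}) have the same utilities and the same prices.
\item[(b)] For every $\eps>0$, a deterministic algorithm, given $\phi$ and $\delta$, finds in time
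\[ (n\alpha\phi/\delta)^{O(\min\{g,k\})}\cdot\poly \]
an $\eps$-equilibrium that is $\eps$-optimal for~(\ref{NP}) and whose utilities and prices are within $\eps$ of the optimal ones.
\end{itemize}
\end{theorem}

Taking $\phi=1$ gives the statement for all but a $\delta$ fraction of money vectors. Larger $\phi$ covers small random perturbations of a given vector. The algorithm does not detect whether $m$ is exceptional.

We first show that near-optimal allocations have nearly the optimal utilities. We then use this fact to halve the error repeatedly.

\subsection{Isolating the optimal utilities}

For an integer $K\ge1$, call $m\in[1/K,1]^n$ {\em $K$-isolating} if there is $v^*\in\R^n$ such that, for all $\eta\in[0,1]$, every $\eta$-optimal $x$ satisfies
\[ |h_i(x_i)-v_i^*|\le K\sqrt\eta\qquad\text{for all }i . \]

\begin{lemma}\label{lem.iso}
For an explicit $K=O(n\alpha\phi/\delta)$, the vector $m$ is $K$-isolating with probability at least $1-\delta$.
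\end{lemma}

\begin{proof}
Put $\mu=\delta/(3n\phi)$, $\Delta=\alpha(1+\log((n+1)/\mu))$ and $K=\lceil1/\mu+3\Delta\rceil$. Fix $i$ and the money of the other buyers, and let $\psi(t)$ be the value of $\OPT$ when $m_i=t$. The function $\psi$ is a maximum of affine functions, so it is convex. If $x$ is optimal at $t$, then $h_i(x_i)$ is a subgradient at $t$. By Lemma~\ref{lem.range}, the slopes of $\psi$ on $(\mu,2)$ lie in $[-\Delta,0]$. Hence the measure $\nu=\psi''$ on this interval has mass at most $\Delta$.

Call $t\in[2\mu,1]$ {\em good} if $\nu((t-\tau,t+\tau))\le6\Delta\tau/\mu$ for all $0<\tau\le\mu$. The Hardy--Littlewood maximal inequality says that the centers of intervals $J$ with $\nu(J)>a|J|$ form a set of measure at most $3\Delta/a$. Take $a=3\Delta/\mu$. Then the points of $(0,1]$ that are not good have measure at most $3\mu$. So with probability at least $1-3n\mu\phi=1-\delta$, every $m_i$ is good.

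Let $t=m_i$ be good. Then $\psi$ is differentiable at $t$; put $v_i^*=\psi'(t)$. If $x$ is $\eta$-optimal and $0<\tau\le\mu$, then
\[ \psi(t)-\eta\pm\tau h_i(x_i)\ \le\ \psi(t\pm\tau)\ \le\ \psi(t)\pm\tau v_i^*+3\Delta\tau^2/\mu . \]
Thus $|h_i(x_i)-v_i^*|\le\eta/\tau+3\Delta\tau/\mu$. Take $\tau=\mu\sqrt\eta$, or let $\tau\to0$ if $\eta=0$.
\end{proof}

\subsection{Halving the error when there are few goods}

Isolation locates the optimal utilities in a small $n$-dimensional box. A grid on that box is too large to search. Nor does isolation locate the optimal {\em bundles}, since indifference surfaces may be flat in some directions and sharply curved in others. We therefore round in a norm built from the market itself. It is chosen so that the buyers can jointly absorb any rounding error that is small in this norm.

Let $\eta_0=(4\alpha K)^{-2}$. In the next lemma, $\poly$ also allows polynomial dependence on $\log(1/\eta)$.

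\begin{lemma}\label{lem.halve}
Let $m$ be $K$-isolating and $0<\eta\le\eta_0$. Given a full $\eta$-optimal allocation $\bar x$, one can find a full $(\eta/2)$-optimal allocation in time $(ng\alpha K)^{O(g)}\cdot\poly$.
\end{lemma}

\begin{proof}
Let $x^*$ be a full optimal allocation. Put
\[ \bar v_i=h_i(\bar x_i),\qquad s=K\sqrt\eta\le\frac1{4\alpha},\qquad \beta=4n\alpha s^2\ge\eta . \]
By isolation, $|h_i(x_i^*)-\bar v_i|\le s$. In particular, $|\bar v_i|\le\poly$ by Lemma~\ref{lem.range}.

\medskip\noindent{\em Step 1: separating the convex part.}
Define
\[ w_i(y)=\frac{1-e^{-\alpha(h_i(y)-\bar v_i)}}{\alpha},\qquad
\gamma(t)=-\frac{\log(1-\alpha t)}{\alpha}. \]
Then $w_i$ is concave, $h_i=\bar v_i+\gamma(w_i)$, and $|w_i(x_i^*)|\le2s$. For $|t|\le2s$,
\begin{equation}\label{eq.gamma}
0<\gamma'(t)\le2,\qquad|\gamma'(t)-1|\le4\alpha s,\qquad0\le\gamma(t)-t\le4\alpha s^2 .
\end{equation}
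Consider the following compact convex subsets of $\R^{g+1}$, each of which contains $0$:
\begin{align*}
A_0&=\{0\}\times[-\beta,\beta],\\
A_i&=\{(y-\bar x_i,\ m_it):\ y\in[0,2]^g,\ |t|\le2s,\ t\le w_i(y)\}\qquad(1\le i\le n).
\end{align*}
Let $\lambda_i:A_i\to[-1,1]$ be the last coordinate divided by $\beta$ if $i=0$, and by $2sm_i$ if $i\ge1$. Define payoffs on $[-1,1]$ by
\[ \pi_0(\lambda)=-\beta\lambda,\qquad\pi_i(\lambda)=m_i(\gamma(2s\lambda)-2s\lambda)\quad(i\ge1). \]
By~(\ref{eq.gamma}) and $n\ge2$, every $\pi_i$ is $\beta$-Lipschitz.

Call $a=(a_0,\dots,a_n)$, with $a_i\in A_i$, {\em balanced} if $\sum_{i=0}^na_i=0$. Write $a_i=(y_i-\bar x_i,m_it_i)$ for $i\ge1$. If $a$ is balanced, then $y$ is a full allocation and $\pi_0(\lambda_0(a_0))=\sum_im_it_i$. Hence
\begin{equation}\label{eq.val}
\mathrm{val}(a):=F(\bar x)+\sum_{i=0}^n\pi_i(\lambda_i(a_i))=\sum_{i=1}^nm_i(\bar v_i+\gamma(t_i)).
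\end{equation}
Now take $y_i=x_i^*$ and $t_i=w_i(x_i^*)$. Then $\sum_im_i\gamma(t_i)=\OPT-F(\bar x)\in[0,\eta]$, so $\sum_im_it_i\in[-\beta,\eta]$ by~(\ref{eq.gamma}). A suitable point of $A_0$ therefore completes these vectors to a balanced $a^*$ with $\mathrm{val}(a^*)=\OPT$.

\medskip\noindent{\em Step 2: the norm.}
Let $A=A_0+\dots+A_n$ and $Z=A\cap(-A)$. Every $a_i^*$ lies in $Z$, because all the sets contain $0$ and $-a_i^*=\sum_{l\ne i}a_l^*$.

The symmetric convex body $Z$ contains the ball of radius $s^2/2$ about $0$. To see this, let $z\in[-s^2/2,s^2/2]^g$ and put $y_{ij}=(1+z_j)\bar x_{ij}$. Then $\sum_i(y_i-\bar x_i)=z$ and $h_i(y_i)\ge\bar v_i-\alpha s^2$. So $t_i=-2\alpha s^2$ is admissible in $A_i$, and $\sum_im_it_i\in[-\beta/2,0]$. Adding $A_0$ shows that $A\supseteq\{z\}\times[-\beta/2,\beta/2]$.

For $i\ge1$, the set $A_i$ contains the box $[0,1]^g\times[-2sm_i,0]$, and evaluating $f_i$ gives it a weak membership oracle. By \cite[Chapter 4]{GLS}, we can therefore optimize weakly over each $A_i$ and over $A$, and hence separate weakly over $A$ and $Z$. The weak L\"owner--John theorem \cite[Section 4.6]{GLS} approximates a $d$-dimensional convex body with such an oracle by an ellipsoid, within a factor $O(d^{3/2})$. Thus in time $\poly$ we obtain a basis of $\R^{g+1}$ and an integer $\Gamma=O(g^2)$ such that the maximum norm $\|\cdot\|$ in this basis satisfies
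\begin{equation}\label{eq.john}
\{z:\|z\|\le1\}\ \subseteq\ Z\ \subseteq\ \{z:\|z\|\le\Gamma\}.
\end{equation}

\medskip\noindent{\em Step 3: the dynamic program.}
Put
\[ \zeta=\frac1{16(3n+5)n\alpha K^2},\qquad\theta=\frac{\zeta}{3(n+1)} . \]
These numbers do not depend on $\eta$, and $(3n+5)\zeta\beta=\eta/4$.

A {\em label} is a pair $(b,\hat\lambda)$ with $\|b\|\le\Gamma$ and $|\hat\lambda|\le1$, such that $\hat\lambda$ and the coordinates of $b$ in the new basis are multiples of $\theta$. For each $i\in\{0,\dots,n\}$ and each label, compute
\[ \min_{a\in A_i}\ \max\{\|a-b\|,\ |\lambda_i(a)-\hat\lambda|\} \]
to within $\theta/2$; this is a convex program. Accept the label for $i$ if the estimate is at most $3\theta/2$. Labels whose minimum is at most $\theta$ are accepted, and accepted labels have minimum at most $2\theta$.

Choose one accepted label $(b_i,\hat\lambda_i)$ for each $i$ so as to maximize $\sum_i\pi_i(\hat\lambda_i)$ subject to $\|\sum_ib_i\|\le(n+1)\theta$. Dynamic programming over the partial sums of the $b_i$ does this with $O(n\Gamma/\theta)^{g+1}$ states per stage. By~(\ref{eq.john}), rounding $a^*$ gives a feasible choice. Hence
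\begin{equation}\label{eq.dp}
F(\bar x)+\sum_{i=0}^n\pi_i(\hat\lambda_i)\ \ge\ \OPT-(n+1)\theta\beta\ \ge\ \OPT-\zeta\beta .
\end{equation}

\medskip\noindent{\em Step 4: absorbing the rounding error.}
Put $c_i=\bar v_i+\gamma(2s\hat\lambda_i)$ for $i\in I$. We claim that $\max_XF_c\ge\OPT-\eta/4$.

Take $a_i\in A_i$ within $2\theta$ of the $i$th chosen label. Then $\|\sum_ia_i\|\le3(n+1)\theta=\zeta$. By~(\ref{eq.john}), the vector $-\zeta^{-1}\sum_ia_i$ lies in $A$, so it equals $\sum_ia_i'$ for some $a_i'\in A_i$. The points
\[ a_i''=\frac{a_i+\zeta a_i'}{1+\zeta}\in A_i \]
are balanced, and $|\lambda_i(a_i'')-\hat\lambda_i|\le2\theta+2\zeta\le3\zeta$. Together with~(\ref{eq.dp}), this gives $\mathrm{val}(a'')\ge\OPT-(3n+4)\zeta\beta$.

Let $(y_i,t_i)$ represent $a_i''$. Then $h_i(y_i)\ge\bar v_i+\gamma(t_i)$. For $i\in I$, the right side is within $12s\zeta\le1/\alpha$ of $c_i$. By~(\ref{eq.ell}), (\ref{eq.val}) and $\zeta\le1/36$,
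\[ F_c(y)\ \ge\ \mathrm{val}(a'')-n\alpha(12s\zeta)^2\ =\ \mathrm{val}(a'')-36\zeta^2\beta\ \ge\ \OPT-(3n+5)\zeta\beta . \]
This proves the claim. The algorithm need not construct $a''$. It uses Lemma~\ref{lem.convex}(a) to find a full allocation that is $(\eta/8)$-optimal for $F_c$. Since $F\ge F_c$, this allocation is $(\eta/2)$-optimal for $F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}}

If $k=0$, then $F=F_c$ and Lemma~\ref{lem.convex} suffices. Otherwise, by Lemma~\ref{lem.iso}, we may assume that $m$ is $K$-isolating. We first show how to compute a full $\eta$-optimal allocation for any $\eta=2^{-\poly}$.

Suppose $g\le k$. Let $N=4\alpha n^2/\eta_0$. Scale an optimal allocation by $1-n/N$, and raise each entry to the next strictly larger multiple of $1/N$. The result is feasible and loses at most $2\alpha n^2/N=\eta_0/2$. The best allocation whose entries are positive multiples of $1/N$ can be found by dynamic programming over the amounts sold, with $(N+1)^g$ states per buyer. After making it full, we have an $\eta_0$-optimal starting point. Now apply Lemma~\ref{lem.halve} $O(\log(1/\eta))$ times. Since $g\le n$, the running time is as claimed.

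Suppose $k<g$. Assume we know a box in $\R^I$ that contains $(v_i^*)_{i\in I}$, and let $\eta'\le\eta_0$. Cover the box by a grid of spacing $\sqrt{\eta'/(2\alpha n)}$. By~(\ref{eq.ell}), some grid point $c$ has $\max F_c\ge\OPT-\eta'/2$. Maximizing each $F_c$ to within $\eta'/4$ and keeping the best result gives an $\eta'$-optimal allocation. Initially use $\eta'=\eta_0$ and the box of side $\alpha(1+\log(nK))$ from Lemma~\ref{lem.range}. Thereafter, a $2\eta'$-optimal allocation supplies a box of side $2K\sqrt{2\eta'}$. In each round the grid has $(n\alpha K)^{O(k)}$ points.

It remains to treat utilities and prices. Every optimal allocation has log-utilities $v^*$. Let $c=(v_i^*)_{i\in I}$. At an optimal allocation, $F_c$ and $F$ have the same value and the same gradient. Since $F_c\le F$, this allocation maximizes $F_c$, with the same multipliers. By Lemma~\ref{lem.convex}(b), all optimal prices equal $p^c$. This proves (a).

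The computed allocation $x$ has log-utilities within $K\sqrt\eta$ of $v^*$. By~(\ref{eq.ell}), it is $(1+n\alpha K^2)\eta$-optimal for $F_c$. In~(\ref{eq.money}) we have $|\log(m_i'/m_i)|\le\alpha K\sqrt\eta$, and the gradients $\nabla h_i(x_i)$ are bounded by $2^{\poly}$. Output $p_j=\max_im_i\partial_jh_i(x_i)$. For a sufficiently small $\eta=2^{-\poly}/K^2$, Lemma~\ref{lem.convex}(b) gives (b). \qed

\section{Equilibria for Every Money Vector}

Part (a) of the next theorem is what the argument of \cite{V} yields, with the accuracy of the prices made explicit. Part (c) is an instance of the concave--convex procedure \cite{YR}. The equilibria in (b) and (c) need not be optimal for~(\ref{NP}).

\begin{theorem}\label{thm.all}
Let the utilities be $\alpha$-tame and let $m$ be arbitrary.
\begin{itemize}
\item[(a)] If $k=0$, equilibrium prices are unique and can be found to within $\eps$ in time $\poly$.
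\item[(b)] If $k\le1$ or $n=2$, an $\eps$-equilibrium can be found in time $\poly$.
\item[(c)] For any $n,g,k$ and $\sigma\in(0,1)$, one can find in time $\poly\cdot\sigma^{-O(1)}$ a money vector $m'$ with $\|m'-m\|_1\le\sigma\|m\|_1$ and an $\eps$-equilibrium for $m'$.
\end{itemize}
\end{theorem}

\begin{proof}
If $k=0$, then $F$ is concave and every equilibrium is optimal. Lemma~\ref{lem.convex} gives (a), and also (b) for this case. Below, $\eta$ is sufficiently small, and all allocations are full and $\eta$-optimal for the relevant $F_c$.

(b) We search over one real parameter $a$. If $n=2$, take $I=\{1,2\}$, $c=(a,0)$, $D(x)=h_1(x_1)-h_2(x_2)$ and $W=e^{-\alpha h_2(x_2)}\ge1$. Otherwise take $I=\{1\}$, $c=a$, $D(x)=h_1(x_1)$ and $W=1$. In both cases,
\[ m'=W\cdot(m_1e^{-\alpha(D(x)-a)},m_2,\dots,m_n). \]
By Lemma~\ref{lem.convex}(b), after dividing prices by $W$, it suffices to achieve $|D(x)-a|\le\eps'$ for a suitable $\eps'=2^{-\poly}$.

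Let $\tau=\min_im_i/(16\alpha^2n)$ and $C=1+\alpha\log(1/\tau)$. We claim that $D(x)\ge a$ when $a=-C$. If not, give buyer 1 the bundle $\tau\one$ and scale the others by $1-\tau$. The quantity $e^{\alpha(a-h_1)}$ falls from more than $W$ to at most $1/2$, so $u_1$ gains at least $m_1W/(2\alpha)$. The other terms lose at most $2\alpha\tau nW\le m_1W/(8\alpha)$. This contradicts $\eta$-optimality. Also $D(x)\le a$ when $a=C$. This is trivial if $I=\{1\}$. For $n=2$ it follows by exchanging the buyers, since $F_{(a,0)}$ and $e^{\alpha a}F_{(0,-a)}$ differ by a constant.

Bisect on the sign of $D(x)-a$, stopping if the desired accuracy is reached. Otherwise we obtain $a^-<a^+$ with $\eps'/4\le a^+-a^-\le\eps'/2$, and allocations with $D(x^-)\ge a^-$ and $D(x^+)\le a^+$. Up to a constant, $F_c=R-e^{\alpha a}V$, where $V=m_1e^{-\alpha h_1}/\alpha$ and $R=\sum_{i>1}u_i$. The two $\eta$-optimality inequalities give
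\[ V(x^+)-V(x^-)\le\frac{2\eta}{e^{\alpha a^+}-e^{\alpha a^-}},\qquad
R(x^+)-R(x^-)\le e^{\alpha a^-}\big(V(x^+)-V(x^-)\big)+\eta . \]
Both differences are therefore at most $2^{\poly}\eta$. Since $h_i\le0$, we have $dV/dh_1\le-m_1$, and for $n=2$ also $dR/dh_2\ge m_2$. Hence $D(x^-)\le D(x^+)+2^{\poly}\eta$. For a small $\eta=2^{-\poly}$ this gives $0\le D(x^-)-a^-\le\eps'$.

(c) Scale so that $\|m\|_1=1$, and let $I$ contain all buyers. Start with the equal split $x$. In each round put $c_i=h_i(x_i)$ and compute an $\eta$-optimal $x'$ for $F_c$, where $\eta\le\sigma^2/(12\alpha)$. Let $m_i'=m_i\rho_i$ be the money~(\ref{eq.money}) at $x'$. Stop if $\|m'-m\|_1\le\sigma$, and otherwise continue from $x'$.

We have $F_c(x')=F(x)+(1-\sum_im_i\rho_i)/\alpha$ and $F_c(x')\ge F(x)-\eta$. Thus $\sum_im_i\rho_i\le2$, and
\[ F(x')-F(x)+\eta\ \ge\ F(x')-F_c(x')=\frac1\alpha\sum_im_i(\rho_i-1-\log\rho_i)\ \ge\ \frac1\alpha\sum_im_i(\sqrt{\rho_i}-1)^2 . \]
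Since $\sum_im_i(\sqrt{\rho_i}+1)^2\le6$, Cauchy--Schwarz bounds the last expression below by $\|m'-m\|_1^2/(6\alpha)$. So every round but the last raises $F$ by at least $\sigma^2/(12\alpha)$. Initially $F\ge-\alpha\log n$, and always $F\le0$. Hence there are $O(\alpha^2\sigma^{-2}\log n)$ rounds. Each $c_i$ falls by at most $\log(2/m_i)$ per round, so $\|c\|_\infty\le\poly/\sigma^2$. Lemma~\ref{lem.convex}, with this bound on $c$, completes the proof.
\end{proof}

\section{The Restrictions Cannot be Dropped}

The utilities in this section are defined on $[0,2]^g$ and extended as in Section~\ref{sec.tame}. They are continuously differentiable, quasiconcave and non-satiated, so they meet the hypotheses of \cite{V}. We omit the additive constants that make $h_i(\one)=0$.

\subsection{Uniqueness and tractability fail for three buyers and two goods}

A point $u$ of a square is an {\em $\eps$-KKT point} for maximizing $P$ if $\nabla P(u)$ is within $\eps$ of the normal cone at $u$. Finding such a point is CLS-hard when $P$ and $\nabla P$ are given by efficiently evaluable circuits and promised to be $L$-Lipschitz, with $L$ and $\eps$ in binary \cite[Theorem 4.1]{FGHS}. For constant $L$, deterministic algorithms need $\Omega(\eps^{-1/2})$ queries to $P$ and $\nabla P$ \cite{Vav93}.

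\begin{theorem}\label{thm.cls}
Consider markets with two goods and three buyers, with unit money and $\Lambda=O(1)$, in which all utilities are $5$-tame and one is log-concave.
\begin{itemize}
\item[(a)] In one such market, the optimal prices form a nondegenerate parallelogram.
\item[(b)] Finding an $\eps$-equilibrium, with $\eps$ in binary, is CLS-hard. With oracle access to the utilities and their gradients, deterministic algorithms need time $\Omega(\eps^{-1/2})$.
\end{itemize}
\end{theorem}

\begin{proof}
Rescale the given function so that $P$ is defined on $S=[-r,r]^2$, with $r=1/100$, and $\nabla P$ is $\frac12$-Lipschitz. Consider its Moreau envelope
\[ G(z)=\max_{u\in S}\ \big(P(u)-\tfrac12|u-z|^2\big),\qquad z\in\R^2 . \]
The inner function is $\frac12$-strongly concave, so its maximizer $u(z)$ is unique and $2$-Lipschitz. Hence $\nabla G(z)=u(z)-z$ is $3$-Lipschitz. For bounded $z$, projected gradient ascent computes $b$ bits of $u(z)$ and $G(z)$ in $O(b)$ steps. By optimality, $\nabla P(u(z))-\nabla G(z)$ lies in the normal cone at $u(z)$. So $u(z)$ is a $|\nabla G(z)|$-KKT point of $P$. One projected gradient step for $P$, taken from a close approximation of $u(z)$, gives a rational KKT point of comparable accuracy.

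\medskip\noindent{\em The market.}
For a bundle $y$, use the coordinates $z=(s,t)=(y_1+y_2-\frac23,\ y_1-y_2)$. Let $\mu=10^{-4}$ and $h_i=s+\mu q_i(z)$, where
\[ q_1=-s^2+6st-4t^2+G(z),\qquad q_2=-4s^2-6st-t^2,\qquad q_3=-s^2-t^2 . \]
On $[0,2]^2$ we have $|z|\le4$ and $|\nabla q_i|\le60$. Each $\partial h_i/\partial y_j$ is therefore within $120\mu$ of $1$. This gives strict monotonicity, and (T1) with $\alpha=5$. Along a line with direction $(a,b)$ in the $z$ coordinates, almost everywhere
\[ h_i''\ \le\ \mu(28a^2-b^2)\ \le\ \tfrac12a^2-3600\mu^2(a^2+b^2)\ \le\ (h_i')^2 . \]
The first inequality uses $q_1''\le a^2+12ab-5b^2\le10a^2-b^2$ and $q_2''=-8a^2-12ab-2b^2\le28a^2-b^2$. So (T2) holds. Clearly $h_3$ is concave and $\Lambda=O(1)$.

Let
\[ N=\begin{pmatrix}5&3\\3&2\end{pmatrix},\qquad N^{-1}=\begin{pmatrix}2&-3\\-3&5\end{pmatrix}. \]
The eigenvalues of both matrices lie in $(1/7,7)$. The quadratic parts of $q_1$ and $q_2$ are $|z|^2-z^TN^{-1}z$ and $|z|^2-z^TNz$. For a full allocation, $z_1+z_2+z_3=0$. Substituting for $z_3$ shows that, up to a constant, $F=\mu\Phi$, where
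\begin{equation}\label{eq.phi}
\Phi(z_1,z_2)=G(z_1)-d^TNd,\qquad d=z_2+N^{-1}z_1 .
\end{equation}

(a) Take $P=0$, so that $G(z)=-\frac12\mathrm{dist}(z,S)^2$. Optimal allocations are full. By~(\ref{eq.phi}) they are exactly those with $z_1\in S$ and $d=0$, and all of these have positive entries. The prices are $\nabla h_3(x_3)$, an injective affine function of
\[ z_3=\begin{pmatrix}1&-3\\-3&4\end{pmatrix}z_1 . \]
This matrix is invertible, which proves (a).

(b) An $\eps$-equilibrium satisfies $\nabla F(x)\cdot(x'-x)\le\eps$ for all $x'\in X$. Its unsold amounts are $O(\eps)$, since all partial derivatives of $F$ are close to $1$. Give them to buyer 3. As $\nabla F$ is $O(1)$-Lipschitz, the resulting point $\hat z=(z_1,z_2)$ satisfies $\nabla\Phi(\hat z)\cdot(\hat z'-\hat z)\le O(\eps)$ for every $\hat z'$ that represents a full allocation. The equal split $\hat z'=0$ gives
\[ |z_1|^2-u(z_1)\cdot z_1+2d^TNd\le O(\eps). \]
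Now $u(z_1)\cdot z_1\le r^2+|z_1|^2/2$. For small $\eps$ we get $|z_1|^2/2+2d^TNd\le2r^2$. Hence $|z_1|\le2r$, $|d|\le3r$, $|z_2|\le17r$ and $|z_3|\le19r$, so every $x_{ij}$ is at least $1/6$.

Thus $\hat z'$ may range over a ball of constant radius about $\hat z$, and $|\nabla\Phi(\hat z)|=O(\eps)$. The two blocks of this gradient are $\nabla G(z_1)-2d$ and $-2Nd$. It follows that $|\nabla G(z_1)|=O(\eps)$, so $u(z_1)$ is an $O(\eps)$-KKT point of $P$. This proves CLS-hardness. An oracle answer of $b$ bits can be simulated with $O(b)$ queries to $P$ and $\nabla P$, which gives the time lower bound.
\end{proof}

In these markets $\nabla F$ is $O(1)$-Lipschitz, so an $\eta$-optimal allocation yields an $O(\sqrt\eta)$-equilibrium. Thus no deterministic oracle algorithm solves program~(\ref{NP}) in time polynomial in $\log(1/\eta)$.

\subsection{Random money does not help with many goods or with large $\alpha$}

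\begin{theorem}\label{thm.np}
In each of the following settings it is NP-hard to find an $\eps$-optimal solution of~(\ref{NP}), even if the algorithm may choose the money vector anywhere in $[\frac12,1]^n$.
\begin{itemize}
\item[(a)] The numbers $g$ and $k$ are unrestricted, $\alpha=8n^4$, $\log\Lambda=O(n^2)$ and $\eps=1$.
\item[(b)] There are two buyers and one good, and $\alpha$, $\Lambda$ and $\eps$ are given in binary.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take a graph on $n$ vertices, none isolated, with independence number $\iota$. The vertices are the buyers and the edges are the goods. Let $t_i$ be buyer $i$'s average holding of her incident edges, and put
\[ h_i=\chi(t_i),\qquad\chi(t)=t/n+\max\{0,\,2n(t-1)+1\}^2 . \]
On $[0,2]$ we have $\chi'\ge1/n$, $\chi''\le8n^2$ and $t\chi'\le8n^4$, so the utilities are $8n^4$-tame.

A buyer with $t_i>1-1/(2n)$ holds more than half of every incident edge. Such buyers form an independent set $J$, and $\sum_im_i\chi(t_i)\le1+|J|$. On the other hand, giving the members of a maximum independent set all their edges makes this sum at least $\iota/2$. So a $1$-optimal allocation gives $|J|\ge\iota/2-2$. Approximating maximum independent set within any constant factor is NP-hard \cite{Z}.

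(b) Take a Boolean formula on $b$ variables, and put $N=2^{10}4^b$ and $\tau=1/(16N)$. Write $\{t\}$ for the fractional part of $t$. Let $\omega(t)=16\{t\}^2(1-\{t\})^2$ if the last $b$ bits of $\lfloor t\rfloor$ satisfy the formula, and $\omega(t)=0$ otherwise. Then $\omega$ is continuously differentiable, $|\omega'|\le4$, and $|\omega''|\le32$ almost everywhere. Put
\[ f_1(y)=y\,e^{\tau\omega(Ny)},\qquad f_2(y)=y . \]
On $(0,2]$ we have $h_1'\ge1/4$, $h_1''\le2N$ and $yh_1'\le3/2$. So the utilities are $32N$-tame, and $\Lambda=O(N)$.

The function $E(y)=m_1\log y+m_2\log(1-y)$ is maximized at some $y_0\in[\frac13,\frac23]$, and $|E''|\le32$ on $[\frac14,\frac34]$. If the formula is satisfiable, then $\omega(Ny)=1$ for some $y$ within $2^b/N$ of $y_0$. Hence
\[ \OPT\ \ge\ E(y_0)-16\cdot4^b/N^2+m_1\tau\ \ge\ E(y_0)+\tau/4 . \]
A $(\tau/8)$-optimal allocation must then have $\omega(Nx_1)>0$, and so it reveals a satisfying assignment.
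\end{proof}

Our results leave open the worst-case complexity of finding an equilibrium with one good and three or more buyers. They also leave open whether (T2) in Theorem~\ref{thm.main} can be replaced by quasiconcavity together with a polynomial bound on the second derivatives of the $h_i$.

\begin{thebibliography}{LMTYZ26}
\small

\bibitem[AD54]{AD} K. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy. {\em Econometrica}, 22, 1954.

\bibitem[AE76]{AE} J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. {\em Math. Oper. Res.}, 1, 1976.

\bibitem[Avr72]{Av} M. Avriel. $r$-convex functions. {\em Math. Programming}, 2, 1972.

\bibitem[BV06]{BV} R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. {\em SIAM J. Comput.}, 35, 2006.

\bibitem[CT09]{CT} X. Chen and S.-H. Teng. Spending is not easier than trading: on the computational equivalence of Fisher and Arrow--Debreu equilibria. In {\em ISAAC}, 2009.

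\bibitem[DK08]{DK} N. Devanur and R. Kannan. Market equilibria in polynomial time for fixed number of goods or agents. In {\em FOCS}, 2008.

\bibitem[EG59]{EG} E. Eisenberg and D. Gale. Consensus of subjective probabilities: the pari-mutuel method. {\em Ann. Math. Statist.}, 30, 1959.

\bibitem[FGHS23]{FGHS} J. Fearnley, P. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS $=$ PPAD $\cap$ PLS. {\em J. ACM}, 70, 2023. arXiv:2011.01929.

\bibitem[GLS88]{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. {\em Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[GTV25]{GTV} J. Garg, Y. Tao, and L. V\'egh. Approximating competitive equilibrium by Nash welfare. In {\em SODA}, 2025. arXiv:2402.09994.

\bibitem[GV11]{GV} G. Goel and V. Vazirani. A perfect price discrimination market model with production, and a rational convex program for it. {\em Math. Oper. Res.}, 36, 2011.

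\bibitem[KMN26]{KMN} C. Kroer, R. Mehta, and T. Nan. The complexity of computing a competitive equilibrium in Fisher markets with chores. arXiv:2611.11556, 2026.

\bibitem[KN07]{KN} J. Kelner and E. Nikolova. On the hardness and smoothed complexity of quasi-concave minimization. In {\em FOCS}, 2007.

\bibitem[LMTYZ26]{LMTYZ} Q. Liu, S. Ma, Y. Tao, M. Yang, and W. Zheng. Competitive equilibrium for linear chores is CLS-complete. arXiv:2611.06589, 2026.

\bibitem[MS13]{MS} S. Mittal and A. Schulz. An FPTAS for optimizing a class of low-rank functions over a polytope. {\em Math. Programming}, 141, 2013.

\bibitem[MVV87]{MVV} K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. {\em Combinatorica}, 7, 1987.

\bibitem[NS18]{NS} Yu. Nesterov and V. Shikhman. Computation of Fisher--Gale equilibrium by auction. {\em J. Oper. Res. Soc. China}, 6, 2018.

\bibitem[UB16]{UB} M. Udell and S. Boyd. Bounding duality gap for separable problems with linear constraints. {\em Comput. Optim. Appl.}, 64, 2016. arXiv:1410.4158.

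\bibitem[Vav92]{Vav92} S. Vavasis. Approximation algorithms for indefinite quadratic programming. {\em Math. Programming}, 57, 1992.

\bibitem[Vav93]{Vav93} S. Vavasis. Black-box complexity of local minimization. {\em SIAM J. Optim.}, 3, 1993.

\bibitem[Vaz10]{V} V. Vazirani. Non-separable, quasiconcave utilities are easy -- in a perfect price discrimination market model. arXiv:1010.4281, 2010.

\bibitem[VY11]{VY} V. Vazirani and M. Yannakakis. Market equilibrium under separable, piecewise-linear, concave utilities. {\em J. ACM}, 58, 2011.

\bibitem[YR03]{YR} A. Yuille and A. Rangarajan. The concave-convex procedure. {\em Neural Computation}, 15, 2003.

\bibitem[Zuc07]{Z} D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. {\em Theory of Computing}, 3, 2007.

\end{thebibliography}

\end{document}
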